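\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb{E}}
\def\Ent{\mathbb{H}}
\def\I{\mathbb{I}}
\def\Pr{\mathbb{P}}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\KL{\mathbf{d}_{\mathrm{KL}}}
\def\relu{\mathrm{ReLU}}
\def\sign{\mathrm{sign}}
\def\sig{\mathrm{sig}}
\def\sphere{\mathbb{S}^{d-1}}
\def\Ec{\mathcal{E}}
\def\Rc{\mathcal{R}}
\newcommand{\bl}[1]{\left\|#1\right\|_{\mathrm{BL}}}

\title{An Information-Theoretic Threshold for Learning\\ the Hidden Units of an Infinitely Wide Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{jvr22} derive neural scaling laws for data generated by an infinitely wide ReLU network with $d$ inputs, whose output weights come from a Dirichlet process with scale $K$. They posit that training converges to a network whose $n$ hidden units are sampled from those of this teacher. We ask whether any algorithm has that limit, and prove that one does if and only if $K\ln 2\le d$. Up to this threshold, the teacher's function determines its units. Beyond it, uncountably many networks compute the same function, and the posited model contains exactly $(K\ln2-d)\sum_{i=0}^{n-1}1/(K+i)$ nats about the teacher that no data set reveals. We then determine, up to logarithmic factors, the optimal expected error in recovering the teacher's weights from $t$ samples. Its exponent is $1/2$ for small $K$ and falls continuously to zero at the threshold. Finally, when $d$ and $K$ grow in proportion, we find the limiting probability that a sampled unit is mistaken for its negative, and show that message passing attains it.
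\end{abstract}

\section{Introduction}

Theories of neural scaling often describe a trained network as a partial copy of a much larger teacher. The student acquires the teacher's most important hidden units, and more width and data let it acquire more of them. This description presumes that the data say what the teacher's units are.

\citet{jvr22} give the description a precise form, which \citet{jvr24} develop further. Their teacher has $d$ inputs and countably many ReLU units, weighted by a Dirichlet process with scale parameter $K$. In place of the unknown limit of gradient descent, they posit a \emph{learning model} in the spirit of \citet{barron93}: a network of $n$ teacher units, each drawn with probability equal to the magnitude of its output weight. They leave the actual limit of gradient descent open. We ask a question that comes before that one. Is there \emph{any} algorithm, with unlimited data and computation, that converges to this learning model?

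Existing results do not decide the matter. Finite shallow ReLU networks are generically determined by their functions, up to permutation and scaling. The exceptions include networks in which a set of units can be reflected at no cost \citep{petzka20,dereich22}, and \citet{grillo26} study identifiability at greater depth. For networks given by arbitrary measures on the units, the function determines only the even part of the measure and a linear term \citep{bach17,ongie20}. Algorithms that aim at prediction can ignore reflections and fit the linear term separately \citep[e.g.,][]{diak26}. For Dirichlet process mixture models, \citet{ascolani26} proves a nearly parametric rate for the mixing measure when the truth is a finite mixture. The teacher considered here is discrete but infinite, and none of these results covers it.

We show that the answer is yes exactly when $K\ln2\le d$. Our main contributions are this threshold, an exact formula for the unlearnable information in the learning model, matching bounds on the error of recovering the teacher from $t$ samples, and the exact error floor in high dimension. The threshold rests on a multidimensional version of a theorem of \citet{pss06}, which we discuss in Section~\ref{se:relation}. Our results concern hidden units, and they do not contradict upper bounds on prediction error: the teacher's function is learnable for all $d$ and $K$.

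\section{Formulation and Insights}

The obstruction comes from the identity $\relu(z)=(|z|+z)/2$, which gives
\[
\sum_j a_j\relu(w_j^\top x)=\frac12\sum_j a_j|w_j^\top x|+\frac12v^\top x,\qquad v=\sum_ja_jw_j .
\]
The even part reveals each output weight $a_j$ and each axis $\{w_j,-w_j\}$. The remaining bit of each unit is its \emph{orientation}, and all of these bits must be read from the single vector $v\in\R^d$.

A count suggests when this is possible. About $K\ln(1/\epsilon)$ units have weight above $\epsilon$, so their orientations carry $K\ln2\cdot\ln(1/\epsilon)$ nats. The smaller units blur $v$ at a scale of order $\epsilon$, and at that resolution $v$ carries $d\ln(1/\epsilon)$ nats. The two quantities grow at the same order, and the comparison is between $K\ln 2$ and $d$.

\begin{table}[h]
\centering
\begin{tabular}{cccc}
\hline
$(d,K)$ & identifiable & hidden nats in one sampled unit & expected recovery error\\
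\hline
$(64,16)$ & yes & $0$ & $t^{-1/2}$\\
$(16,16)$ & yes & $0$ & $t^{-1/2}$\\
$(16,20)$ & yes & $0$ & $t^{-0.113\ldots}$\\
$(16,64)$ & no & $0.443\ldots$ & bounded away from $0$\\
\hline
\end{tabular}
\caption{Consequences of Theorems~\ref{th:threshold}, \ref{th:info} and \ref{th:rate}. Rates omit logarithmic factors.}
\label{tab}
\end{table}

Table~\ref{tab} includes the three pairs $(d,K)$ used in the experiments of \citet{jvr22}. In their compute-optimal allocation, $d$ and $K$ are essentially interchangeable. For the hidden units, it is the ratio $K/d$ that matters, and the pairs $(64,16)$ and $(16,64)$ lie on opposite sides of the threshold.

\section{Data Generating Process and Learning Model}

\subsection{Data generating process}

Fix an integer $d\ge2$ and a real $K>0$, and let $\sigma$ be the uniform distribution on $\sphere$. We identify a network with a finite signed measure $\mu$ on $\sphere$, and write
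\[
f_\mu(x)=\sqrt{K+1}\int\relu(w^\top x)\,\mu(dw),\qquad v(\mu)=\int w\,\mu(dw).
\]
Let $\sum_jp_j\delta_{w_j}$, with $p_1>p_2>\cdots$, be a Dirichlet process with base distribution $\sigma$ and scale $K$. Let $a_j=\pm p_j$ with independent fair signs. The teacher and its function are
\[
\theta=\sum_ja_j\delta_{w_j},\qquad F=\sig\circ f_\theta,\qquad \sig(z)=1/(1+e^{-z}).
\]
The history $H_t$ consists of $t$ pairs $(X_i,Y_{i+1})$ that are iid given $\theta$, with $X_i\sim\mathcal N(0,I_d)$ and $Y_{i+1}\sim\mathrm{Bernoulli}(F(X_i))$.

Write $w_j=s_ju_j$, where $u_j$ has positive first coordinate and $s_j\in\{-1,1\}$ is the orientation. We call $\Ec=(a_j,u_j)_{j\ge1}$ the \emph{unoriented network}. The orientations are iid fair signs, independent of $\Ec$. Let $v=v(\theta)$. By Lemma~\ref{le:reveal}, $F$ and $(\Ec,v)$ determine each other.

\subsection{Learning model}

Given $\theta$, draw $J_1,\dots,J_n$ independently with $\Pr(J_i=j|\theta)=p_j$. The learning model of \citet{jvr22} is
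\[
\tilde F_n=\sig\circ f_{\tilde\theta_n},\qquad\tilde\theta_n=\frac1n\sum_{i=1}^n\sign(a_{J_i})\,\delta_{w_{J_i}} .
\]
To keep its entropy finite, they round each $w_{J_i}$ to tolerance $\delta$. We denote the rounded model by $\tilde F_{n,\delta}$.

An algorithm starts from a statistic $U_0$, updates it to $U_t$ as the samples arrive, and outputs a network $F_{U_t}$. Its initialization and internal randomness are independent of the teacher and the data. We say that it \emph{realizes} $\tilde F_n$ if $F_{U_t}$ almost surely converges pointwise to a limit $F_{U_\infty}$ such that $(\theta,F_{U_\infty})$ has the law of $(\theta,\tilde F_n)$.

\section{Identifiability Results}

Two opposite units can cancel or can form a linear function, so uniqueness requires excluding such pairs. Call $\mu$ \emph{reduced} if $|\mu|$ and its image under $w\mapsto-w$ are mutually singular. The teacher is almost surely reduced.

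\begin{theorem}{\bf(identifiability threshold)}\label{th:threshold}
For all $d\ge2$ and $K>0$, the following hold.
\begin{enumerate}
\item If $K\ln2\le d$, then almost surely $\theta$ is the only reduced network $\mu$ with $f_\mu=f_\theta$.
\item If $K\ln2>d$, then almost surely $\Pr(\theta\in\cdot|F)$ has no atoms. Moreover, for every $m$, the posterior law of $(s_{j+1},\dots,s_{j+m})$ given $F$ converges to the uniform law in expected total variation as $j\to\infty$.
\end{enumerate}
\end{theorem}

Up to the threshold, the function determines every orientation. Beyond it, uncountably many reduced networks compute $F$, and the best possible guesses of the first $j$ orientations are correct for an expected fraction that tends to $1/2$.

The learning model favors heavy units, about which more is known. The next result measures exactly how much it says about the teacher beyond what $F$ says.

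\begin{theorem}{\bf(unlearnable information)}\label{th:info}
For all $d\ge2$, $K>0$ and $n\ge1$,
\[
\I(\tilde F_n;\theta|F)=\Ent(s_{J_1},\dots,s_{J_n}|F,J_1,\dots,J_n)=(K\ln2-d)^+\sum_{i=0}^{n-1}\frac1{K+i}.
\]
Furthermore, $\I(\tilde F_{n,\delta};\theta|F)$ converges to this value as $\delta\to0$.
\end{theorem}

For $n=1$, the theorem says that infinite data reveal exactly $\min\{\ln2,d/K\}$ nats about the orientation of a sampled unit. At $(d,K)=(16,64)$, Fano's inequality then forces an error probability of at least $0.16$. Since an algorithm sees $\theta$ only through $F$, we obtain the answer to our question.

\begin{corollary}{\bf(realizability of the learning model)}\label{co:real}
For every $n\ge1$, some algorithm realizes $\tilde F_n$ if and only if $K\ln2\le d$. If $K\ln 2>d$, then for all sufficiently small $\delta$ no algorithm realizes $\tilde F_{n,\delta}$ either.
\end{corollary}

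The algorithm that we exhibit has a limit determined by $F$ and $U_0$, as Assumptions (1) and (2) of \citet{jvr22} require. It stores the whole history, and we make no claim that gradient descent behaves like it.

\section{Error Bounds for the Hidden Units}

\subsection{Scaling with the data set size}

We measure recovery in the bounded Lipschitz norm, the analogue for signed measures of the Wasserstein distance. Let
\[
\bl\mu=\sup\Big\{\int\phi\,d\mu:\ |\phi|\le1,\ \mathrm{Lip}(\phi)\le1\Big\},\qquad
\Rc_t=\inf_{\hat\theta}\E\big\|\hat\theta(H_t)-\theta\big\|_{\mathrm{BL}} .
\]
With $K_c=d/\ln2$, define
\[
\beta=\max_{0\le\rho\le1}\{\rho d-K(2^\rho-1)\}=
\begin{cases}
d-K,&K\le K_c/2,\\
K-K_c+K_c\ln(K_c/K),&K_c/2\le K\le K_c,\\
0,&K\ge K_c,
\end{cases}
\]
and let $\gamma=\min\{1,\beta\}$.

\begin{theorem}{\bf(scaling law for recovery)}\label{th:rate}
For all $d\ge2$ and $K\ge2$, there is a constant $C$ such that, for all sufficiently large $t$,
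\[
(\ln t)^{-C}\,t^{-\gamma/2}\ \le\ \Rc_t\ \le\ (\ln t)^{C}\,t^{-\gamma/2}.
\]
If $K>K_c$, then $\inf_t\Rc_t>0$. If $K<K_c$, then with probability tending to one, a posterior sample lies within $(\ln t)^Ct^{-1/2}$ of $\theta$. When $d\ge3$, these statements hold for all $K>0$.
\end{theorem}

There are three regimes. When $\beta\ge1$, the expected error is nearly parametric. When $0<\beta<1$, a typical teacher is still recovered at that rate, but the expectation is dominated by rare teachers that have an excess of units at the scales that the data resolve. When $K>K_c$, the error does not vanish.

\subsection{The error floor in high dimension}

Let $\mathrm{err}(d,K)$ be the least probability of error in guessing $s_{J_1}$ from $F$ and $J_1$. Equivalently, it is the least expected total weight of misoriented units, given infinite data. Let $G\sim\mathrm{Exp}(1)$, $Z\sim\mathcal N(0,1)$ and a fair sign $S$ be independent, and put
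\[
\mathcal I(\tau)=\I(S;GS+\tau Z|G).
\]
This function is continuous and decreases strictly from $\ln2$ to $0$.

\begin{theorem}{\bf(limiting orientation error)}\label{th:highd}
Let $d\to\infty$ with $K/d\to\kappa\in(0,\infty)$. Let $\tau=0$ if $\kappa\ln2\le1$, and otherwise let $\tau$ solve $\mathcal I(\tau)=1/\kappa$. Then
\[
\mathrm{err}(d,K)\ \to\ \Pr(\tau Z>G)=\frac12-e^{\tau^2/2}\,\Pr(Z>\tau).
\]
\end{theorem}

Recovering the orientations from $(\Ec,v)$ is a subset sum problem, so one might expect it to be computationally hard. The proof shows that approximate message passing comes within any fixed tolerance of the optimal error probability, using a bounded number of iterations that each cost $O(d^2)$. This statement takes $(\Ec,v)$ as given and says nothing about the cost of estimating it.

\subsection{Relation to random series and coding}\label{se:relation}

The closest mathematical precedent concerns a question of \citet{arratia98} about random subset sums of a scale-invariant Poisson process on the half-line. \citet[Proposition 1.2]{pss06} prove that, given the process, a random subset sum has an $L^2$ density when the rate exceeds $1/\ln2$, and that otherwise the subset sums form a null set. They note that the proof adapts to Poisson--Dirichlet weights, and \citet{jps07} treat related random systems in higher dimension. Lemma~\ref{le:sums} carries this dichotomy to our setting by the same covering and second moment ideas, and we do not regard it as a main contribution. The entropy computation behind Theorem~\ref{th:info} is related to the projection entropy of \citet{fenghu09}. Conjugacy of the Dirichlet process makes it exact at every width.

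Those works involve no estimation from data. Theorem~\ref{th:rate} requires a stability bound for ReLU networks, joint control of nearly parallel units and nearly vanishing subset sums, and a matching lower bound. The optimization over $\rho$ is the device of \citet{gallager65}.

In Theorem~\ref{th:highd}, the Dirichlet weights play the part of the exponentially decaying power allocation that lets sparse superposition codes reach capacity \citep{joseph14,rush17}. We certify the optimality of message passing by comparison with an exact entropy, an idea used by \citet{montanari06}. Here Theorem~\ref{th:info} supplies that entropy.

\section{Closing Remarks}

A network of sampled teacher units is a possible limit of learning exactly when $K\ln2\le d$. The Dirichlet process is a borderline case in this respect. Generic finite teachers are identifiable, while teachers with Pitman--Yor weights of positive discount are not identifiable in any dimension (Remark~\ref{re:py}).

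We have not determined the logarithmic factors in Theorem~\ref{th:rate}. We also do not know whether, below the threshold, the learning model can be realized by a gradient algorithm that stores only its $n$ units.

\appendix

\section{General Lemmas}

Outside Appendix~\ref{ap:highd}, the positive constants $c$ and $C$ depend only on $d$ and $K$ and may change from line to line. We write $\|f\|$ for the norm in $L^2(\sigma)$ and $\hat x$ for $x/|x|$. Let $\xi_j=a_jw_j$ and $\xi_A=\sum_{j\in A}\xi_j$. If $\theta^A$ is obtained from $\theta$ by reflecting the units in $A$, then $v(\theta^A)=v-2\xi_A$.

\subsection{What the function reveals}

\begin{lemma}{\bf(even and linear parts)}\label{le:reveal}
For every network $\mu$ and every smooth even function $\phi$ on $\sphere$,
\[
|v(\mu)|\le C\|f_\mu\|,\qquad\Big|\int\phi\,d\mu\Big|\le C\|\phi\|_{H^{(d+2)/2}}\|f_\mu\|,
\]
where $H^{(d+2)/2}$ is the Sobolev space on the sphere. Hence two networks compute the same function if and only if they have the same even part and the same value of $v(\cdot)$.
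\end{lemma}
\begin{proof}
The odd and even parts of $f_\mu$ are orthogonal. Up to the factor $\sqrt{K+1}/2$, they are $v(\mu)^\top x$ and $\int|w^\top x|\mu(dw)$. The first bound follows.

The operator with kernel $|w^\top x|$ multiplies spherical harmonics of even degree $k$ by a nonzero number whose magnitude is comparable to $(1+k)^{-(d+2)/2}$ \citep[Appendix D]{bach17}. Thus $\phi(w)=\int|w^\top x|g(x)\sigma(dx)$ for some $g$ with $\|g\|\le C\|\phi\|_{H^{(d+2)/2}}$. Fubini's theorem and the Cauchy--Schwarz inequality give the second bound.
\end{proof}

\subsection{From the Dirichlet process to a scale-invariant process}

Let $\lambda$ be the measure $(dg/g)\,\sigma(du)$ on $\R^d\setminus\{0\}$, in polar coordinates $\xi=gu$. Let $\nu$ be the restriction of $K\lambda$ to the unit ball, and let $\Pi$ be a Poisson process with intensity $\nu$. Its total length $T=\sum_{\xi\in\Pi}|\xi|$ satisfies $\E e^T<\infty$. For $b\le1$, the points of norm at most $b$ form a copy of $b\Pi$. Attach independent fair signs $\omega_\xi$, and put
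\[
\theta_\Pi=\frac1T\sum_{\xi\in\Pi}\omega_\xi|\xi|\,\delta_{\omega_\xi\hat\xi}.
\]
The vectors $a_jw_j$ of this network are the points of $\Pi/T$. The following is a form of a classical representation \citep{abt99}.

\begin{lemma}{\bf(Poisson representation)}\label{le:poisson}
Conditioned on $T\in[1/2,1]$, an event of positive probability, $\theta_\Pi$ has the law of $\theta$.
\end{lemma}
\begin{proof}
The weights $p_j$ are the normalized points of a Poisson process with intensity $Ke^{-g}dg/g$, and they are independent of its total $\Gamma\sim\mathrm{Gamma}(K)$ \citep{ferguson73}. On $(0,1]$, the law of that process has density proportional to $e^{-T}$ with respect to the law of the process with intensity $K\,dg/g$, as a comparison of Laplace functionals shows. If $\Gamma\le1$, no point exceeds $1$. Hence, for bounded $\Phi$,
\[
\E[\Phi(\theta_\Pi)\1_{T\in[1/2,1]}]=c\,\E[\Phi(\theta)e^\Gamma\1_{\Gamma\in[1/2,1]}]=c'\,\E[\Phi(\theta)].\qedhere
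\]
\end{proof}

We use the Mecke formula, $\E\sum_{\xi\in\Pi}\Phi(\xi,\Pi\setminus\{\xi\})=\int\E\Phi(x,\Pi)\,\nu(dx)$ for $\Phi\ge0$, and its version for pairs of distinct points.

For $\ell\ge0$, let $n_\ell$ be the number of points in the \emph{shell} $\{e^{-\ell-1}<|\xi|\le e^{-\ell}\}$. These counts are iid Poisson with mean $K$. Write $\mathbf n=(n_\ell)_{\ell\ge0}$ and $N_\ell=n_0+\dots+n_{\ell-1}$. Let $V=\sum_{\xi\in\Pi}\pm\xi$, with fresh independent fair signs. Let $q_L$ be the conditional law of $V$ given $\Pi$, convolved with the uniform density on a centered cube of diameter $e^{-L}$.

\begin{lemma}{\bf(collision bound)}\label{le:collision}
For all integers $L\ge0$,
\[
\E\big[\|q_L\|_2^2\,\big|\,\mathbf n\big]\le C\sum_{\ell=0}^L2^{-N_\ell}e^{\ell d}.
\]
\end{lemma}
\begin{proof}
If $V'$ uses the same points and independent signs, then $\|q_L\|_2^2\le Ce^{Ld}\,\Pr(|V-V'|\le e^{-L}|\Pi)$. Given $\mathbf n$, the points, listed in random order within each shell, are independent. A point in shell $\ell$ has density at most $Ce^{\ell d}$.

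With probability at most $2^{-N_\ell}$, the two sign sequences first disagree in shell $\ell<L$. Given such signs, $V-V'$ is the sum of $\pm2\xi$, for a point $\xi$ of that shell, and an independent vector. It therefore has norm at most $e^{-L}$ with probability at most $Ce^{(\ell-L)d}$. With probability $2^{-N_L}$, the signs agree in all shells $\ell<L$. Summing over these cases gives the result.
\end{proof}

\begin{lemma}{\bf(dichotomy for signed sums)}\label{le:sums}
If $K\ln2>d$, then almost surely the law of $V$ given $\Pi$ has a density in $L^2(\R^d)$. If $K\ln2\le d$, then almost surely no nonempty subset of $\Pi$, finite or infinite, sums to zero.
\end{lemma}
\begin{proof}
If $K\ln2>d$, then $\sum_\ell2^{-N_\ell}e^{\ell d}<\infty$ almost surely, because $N_\ell/\ell\to K$. By Lemma~\ref{le:collision} and Fatou's lemma, $\liminf_L\|q_L\|_2<\infty$ almost surely. A weak $L^2$ limit point of $(q_L)$ is the required density.

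Suppose that $K\ln2\le d$, and let $\Sigma(\Pi)$ be the compact set of all subset sums. The random walk $N_\ell\ln2-\ell d$ is nondegenerate and has nonpositive drift. Hence, for any $b>0$, the first time $\ell_b$ at which it falls below $-b$ is finite. Given the points in the shells before $\ell_b$, the remaining points form a copy of $e^{-\ell_b}\Pi$. Thus $\Sigma(\Pi)$ is covered by $2^{N_{\ell_b}}$ balls of radius $e^{-\ell_b}T'$, where $T'$ has the law of $T$. Its expected volume is at most $Ce^{-b}\E T^d$. Letting $b\to\infty$ shows that it is almost surely a null set.

If a nonempty subset sums to zero, then each of its points satisfies $-\xi\in\Sigma(\Pi\setminus\{\xi\})$. By the Mecke formula, the expected number of such points is $\E\,\nu(-\Sigma(\Pi))=0$.
\end{proof}

\section{Proofs of Identifiability Results}

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
Suppose that $K\ln2\le d$, and let $\mu$ be reduced with $f_\mu=f_\theta$. Denote reflection by a check. Lemma~\ref{le:reveal} gives $\mu+\check\mu=\theta+\check\theta$, and $|\mu+\check\mu|=|\mu|+|\check\mu|$ because $\mu$ is reduced. So $\mu$ is carried by the points $\pm w_j$, and it puts mass $a_j$ on one point of each pair and none on the other. That is, $\mu=\theta^A$ for some $A$. Since $v(\mu)=v$, we have $\xi_A=0$, and Lemmas~\ref{le:poisson} and \ref{le:sums} force $A=\emptyset$.

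Now suppose that $K\ln2>d$. Fix $m$ and choose an integer $k$ with $K(1-m/k)\ln2>d$. Give the units independent uniform colors from a set of $k$ colors. Removing a set $O$ of $m$ colors from $\Pi$ leaves a process of the same kind with parameter $K(1-m/k)$. By Lemmas~\ref{le:poisson} and \ref{le:sums}, given $\Ec$ and the colors, the sum of $s_ia_iu_i$ over units with colors outside $O$ almost surely has a density $q^O$, for each of the finitely many sets $O$.

Choose $O$ to contain the colors of units $j+1,\dots,j+m$. Changing the orientations of these units translates the conditional law of $v$ by at most $2mp_j$, and that law has $q^O$ as a convolution factor. Any two of the $2^m$ conditional laws are therefore within total variation distance
\[
\max_O\ \sup_{|z|\le2mp_j}\|q^O(\cdot+z)-q^O\|_1 .
\]
This tends to zero almost surely, by continuity of translation in $L^1$. Given $\Ec$, the expected distance between the posterior of the $m$ orientations and their uniform prior equals the average distance between these conditional laws and their mixture. Bounded convergence proves the second claim.

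The largest atom of $\Pr(\theta\in\cdot|F)$ is at most the largest posterior probability of a value of $(s_{j+1},\dots,s_{j+m})$. Letting $j\to\infty$ shows that its expectation is at most $2^{-m}$ for every $m$, and hence is zero.
\end{proof}

\begin{remark}{\bf(Pitman--Yor weights)}\label{re:py}
Pitman--Yor weights with discount $\alpha\in(0,1)$ have a law that is absolutely continuous with respect to that of the normalized points of a Poisson process with intensity $g^{-1-\alpha}dg$ \citep{py97}. Near zero, any positive multiple of this intensity exceeds $K'dg/g$, for every $K'$. After some colors are removed, the process of vectors thus still contains a scaled copy of $\Pi$ with $K'\ln2>d$. So the densities $q^O$ exist, and the conclusions of part~2 of Theorem~\ref{th:threshold} hold for every $d$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:info}]
Let $J=(J_1,\dots,J_n)$, let $B$ be its set of distinct entries, and let $s_B=(s_j)_{j\in B}$. Given $F$, the even part of $f_{\tilde\theta_n}$ determines $J$ up to order. The odd part then determines $s_B$, because the finitely many choices of signs almost surely give distinct vectors. The order of $J$ is uniformly random, and $J$ is independent of $\theta$ given $F$. Therefore
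\[
\I(\tilde F_n;\theta|F)=\I(J,s_B;\theta|F)=\Ent(s_B|F,J).
\]
If $K\ln2\le d$, this is zero by Theorem~\ref{th:threshold}.

Suppose that $K\ln2>d$. Put $R=\sum_{j\notin B}p_j$ and $\theta^*=R^{-1}\sum_{j\notin B}a_j\delta_{w_j}$. By conjugacy of the Dirichlet process \citep{ferguson73}, $\theta^*$ has the law of $\theta$, the mass $R$ is $\mathrm{Beta}(K,n)$, and draw $i+1$ is new with probability $K/(K+i)$. With $\psi_n=\sum_{i=0}^{n-1}1/(K+i)$, it follows that
\begin{equation}\label{eq:moments}
\E|B|=K\psi_n,\qquad\E[-\ln R]=\psi_n.
\end{equation}

Let $h(\Ec)$ be the differential entropy of the law of $v$ given $\Ec$. It is almost surely finite, since that law has compact support and an $L^2$ density. Let $\Ec^*$ be the unoriented network of $\theta^*$. Given $(\Ec,J)$, the two terms of
\[
v=\sum_{j\in B}s_ja_ju_j+R\,v(\theta^*)
\]
are independent. So, for almost every value of $(\Ec,J)$, the mutual information between $s_B$ and $v$ equals $h(\Ec)-h(\Ec^*)-d\ln R$. It lies in $[0,n\ln2]$, which shows that $h(\Ec)-h(\Ec^*)$ is integrable. An integrable difference of two identically distributed real random variables has mean zero: clip both to $[-b,b]$ and let $b\to\infty$ by dominated convergence. Hence
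\begin{align*}
\Ent(s_B|F,J)
&\overset{(a)}=\E|B|\ln2-\I(s_B;v|\Ec,J)\\
&\overset{(b)}=\E|B|\ln2+d\,\E\ln R\\
&\overset{(c)}=(K\ln2-d)\psi_n,
\end{align*}
where $(a)$ holds because $F$ is equivalent to $(\Ec,v)$, $(b)$ is the computation above, and $(c)$ follows from \eqref{eq:moments}.

Given $F$, the rounded model is a function of $(J,s_B)$, so $\I(\tilde F_{n,\delta};\theta|F)\le\I(\tilde F_n;\theta|F)$. It converges to $\tilde F_n$ locally uniformly as $\delta\to0$. Lower semicontinuity of mutual information under weak convergence, applied for each value of $F$, and Fatou's lemma give the reverse inequality in the limit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:real}]
For any algorithm, $F_{U_\infty}$ is independent of $\theta$ given $F$. Theorem~\ref{th:info} then gives both impossibility statements.

Suppose that $K\ln2\le d$. Let $U_0$ consist of $n$ independent uniform variables, and define $J_1,\dots,J_n$ by applying the quantile function of $(p_j)$ to them. The infinite history determines $F$, which determines $\theta$. So the bounded parameter vector of $\tilde F_n$ is almost surely a function of $(U_0,H_\infty)$. Let $U_t=(U_0,H_t)$, and let $F_{U_t}$ be the width-$n$ network whose parameter vector is the conditional expectation of that vector given $U_t$. By martingale convergence, $F_{U_t}\to\tilde F_n$ almost surely.
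\end{proof}

\section{Proof of the Error Upper Bound}

In this appendix, $K<K_c$, so that $0<\gamma\le1$. The upper bound is trivial otherwise. We write $x\lessapprox y$ if $x\le(\ln t)^Cy$ for all large $t$. Let $\theta'$ be a sample from $\Pr(\theta\in\cdot|H_t)$. We will show that
\begin{equation}\label{eq:goal}
\E\bl{\theta'-\theta}^\gamma\lessapprox t^{-\gamma/2}.
\end{equation}
This bounds $\Rc_t$, because $\bl{\theta'-\theta}\le2$ and $\gamma\le1$. By Markov's inequality, it also gives the statement about posterior samples in Theorem~\ref{th:rate}.

\subsection{From predictions to hidden units}

Set $M=\lceil\ln^2t\rceil$ and $\epsilon=M/\sqrt t$. Call a unit \emph{large} if $p_j>1/t$. Call a teacher \emph{regular} if it has at most $M$ large units and its other units have total weight at most $M/t$.

\begin{lemma}{\bf(posterior samples predict well)}\label{le:predict}
For large $t$, with probability at least $1-C/t$, both $\theta$ and $\theta'$ are regular and $\|f_\theta-f_{\theta'}\|\le\epsilon$.
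\end{lemma}
\begin{proof}
In the representation of Lemma~\ref{le:poisson}, the large units come from $\Pi_t=\{\xi\in\Pi:|\xi|>1/(2t)\}$, whose size is Poisson with mean $K\ln(2t)$. The other units have total weight at most $2\sum_{|\xi|\le1/t}|\xi|$, which has the law of $2T/t$. Chernoff bounds show that $\theta$ is regular with probability at least $1-C/t$.

Let $\mathcal M$ be the set of networks with at most $M$ units and total variation at most $1$, whose output weights lie in $t^{-1}\mathbb Z$ and whose directions lie in a minimal $1/t$-net. Then $\ln|\mathcal M|\le C\ln^3t$, and every regular teacher is within $CM/t$ of $\mathcal M$ in the bounded Lipschitz norm.

For $\mu\in\mathcal M$, let $e_\mu=\E[(\sig(f_\mu(X))-F(X))^2|\theta]$. Given $\theta$, the excess squared loss of $\mu$ on one sample is bounded by $1$, has mean $e_\mu$, and has variance at most $4e_\mu$. By Bernstein's inequality, with probability at least $1-1/t$, every empirical excess loss is within $e_\mu/2+C\ln^3t/t$ of $e_\mu$. If $\theta$ is also regular, the least squares estimate $\hat\mu\in\mathcal M$ then has $e_{\hat\mu}\le C\ln^3t/t$.

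On the unit ball, both logits are bounded by $\sqrt{K+1}$, and both are positively homogeneous. So $\|f_{\hat\mu}-f_\theta\|^2\le Ce_{\hat\mu}\le\epsilon^2/4$. The same holds for $\theta'$, because $(\theta',H_t)$ has the law of $(\theta,H_t)$.
\end{proof}

The \emph{axial distance} between nonzero vectors $x$ and $y$ is $\min\{|\hat x-\hat y|,|\hat x+\hat y|\}$. Let $r(\theta)$ be the minimum of $1$ and the axial distances between distinct large units of $\theta$.

\begin{lemma}{\bf(stability up to reflections)}\label{le:stable}
Let $\theta$ and $\theta'$ be regular, with $\|f_\theta-f_{\theta'}\|\le\epsilon$ and $0<r=r(\theta)\le r(\theta')$. Then some set $A$ of large units of $\theta$ satisfies
\[
\bl{\theta'-\theta^A}\le\delta(r)\quad\text{and}\quad|\xi_A|\le\delta(r),\qquad\text{where }\delta(r)=CM\epsilon\,r^{-3/2}.
\]
\end{lemma}
\begin{proof}
Let $\mu$ be the difference between the large parts of $\theta$ and $\theta'$, so that $\|f_\mu\|\le C\epsilon$. Suppose that $\phi$ is smooth and even, is supported within axial distance $r$ of a point, and has derivatives of each order $m$ bounded by $C_mr^{-m}$. Then $\|\phi\|_{H^m}\le Cr^{(d-1)/2-m}$ for integers $m\le d+2$, and by interpolation also for $m=(d+2)/2$. Lemma~\ref{le:reveal} gives
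\begin{equation}\label{eq:test}
\Big|\int\phi\,d\mu\Big|\le C\epsilon r^{-3/2}.
\end{equation}

Match a large unit $(a,w)$ of $\theta$ with a large unit $(a',w')$ of $\theta'$ if $|w-sw'|<r/4$ for some sign $s$. By separation, each unit has at most one partner. For a matched pair, take an even cutoff $\chi$ that equals $1$ within axial distance $r/4$ of $w$ and vanishes beyond $r/2$. It vanishes at all other large units of both networks. Applying \eqref{eq:test} to $\chi$ and to the coordinates of $x\mapsto\chi(x)\sign(x^\top w)x$ yields
\[
|a-a'|+|aw-sa'w'|\le C\epsilon r^{-3/2},\qquad\text{and hence}\qquad\bl{a\delta_{sw}-a'\delta_{w'}}\le C\epsilon r^{-3/2}.
\]
An unmatched large unit of either network is isolated by a cutoff that vanishes beyond axial distance $r/4$, so its weight is at most $C\epsilon r^{-3/2}$.

Let $A$ consist of the units of $\theta$ that are matched with $s=-1$. Summing over the large units and adding the small ones proves the first bound. The second follows from $2|\xi_A|\le|v(\theta)-v(\theta')|+\bl{\theta'-\theta^A}$ and Lemma~\ref{le:reveal}.
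\end{proof}

\subsection{Reflections that nearly preserve the function}

Let $D(\xi)=|\xi|(\delta_{-\hat\xi}-\delta_{\hat\xi})$, so that $\theta^A-\theta=\sum_{j\in A}D(\xi_j)$. The map $D$ is odd, and it is $6$-Lipschitz because $|y||\hat x-\hat y|\le2|x-y|$. We have
\begin{equation}\label{eq:D}
\bl{D(x)}=2|x|,\qquad\bl{D(x)+D(y)}\le6|x+y|.
\end{equation}
For a finite set $P$ of vectors, define
\[
\Lambda(P,\delta)=\max\Big\{\Big\|\sum_{\xi\in A}D(\xi)\Big\|_{\mathrm{BL}}:\ A\subseteq P,\ |A|\le M,\ \Big|\sum_{\xi\in A}\xi\Big|\le\delta\Big\}.
\]
Let $r_t$ be the minimum of $1$ and the axial distances between distinct points of $\Pi_t$. Nearly parallel units weaken Lemma~\ref{le:stable}, and they may also have a nearly vanishing sum. The next lemma controls the two effects together.

\begin{lemma}{\bf(small sums and close axes)}\label{le:joint}
Uniformly over $\delta\in[1/t,1]$ and $r\in(0,1]$,
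\[
\Pr(r_t\le r)\lessapprox r^{d-1},\qquad\E\big[\Lambda(\Pi_t,\delta)^\gamma\1_{r_t\le r}\big]\lessapprox r^{d-1}\delta^\gamma.
\]
\end{lemma}
\begin{proof}
\emph{A covering bound.} For $b\ge\delta$, let $O_b=\{b/2<|x|\le b\}$. Let $\Sigma_b(\Pi)$ be the closed $(M+1)\delta$-neighborhood of the set of subset sums of $\{\xi\in\Pi:\delta<|\xi|\le b\}$. The number $k$ of these points is Poisson with mean at most $K\ln(b/\delta)$. For any $z\in\R^d$ and $\rho\in[0,1]$,
\begin{align*}
\E\,\lambda\{x\in O_b:-x-z\in\Sigma_b(\Pi)\}
&\lessapprox\E\min\{1,2^k(\delta/b)^d\}\\
&\overset{(a)}\le(\delta/b)^{\rho d}\,\E2^{\rho k}\\
&\overset{(b)}\le(\delta/b)^{\rho d-K(2^\rho-1)},
\end{align*}
where $(a)$ uses $\min\{1,x\}\le x^\rho$ and $(b)$ uses the Poisson generating function. Optimizing over $\rho$ gives
\begin{equation}\label{eq:cover}
\E\,\lambda\{x\in O_b:-x-z\in\Sigma_b(\Pi)\}\lessapprox(\delta/b)^\gamma.
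\end{equation}

\emph{A close pair.} Suppose that $r<1$. Let $\pi$ be the restriction of $\nu\otimes\nu$ to pairs $(x,y)$ with norms above $1/(2t)$ and axial distance at most $r$. Its total mass is $\lessapprox r^{d-1}$, which proves the first claim. By the Mecke formula,
\begin{equation}\label{eq:mecke}
\E\big[\Lambda(\Pi_t,\delta)^\gamma\1_{r_t\le r}\big]\le\int\E\big[\Lambda(\Pi_t\cup\{x,y\},\delta)^\gamma\big]\,\pi(dx,dy).
\end{equation}

We claim that the image of $\pi$ under each of the maps $z=x$, $z=y$ and $z=x+y$ is $\lessapprox r^{d-1}\lambda$. Write $(x,y)=(gu,ghu')$. Then $\pi$ is at most the measure $K^2(dg/g)(dh/h)\sigma(du)\sigma(du')$ on the set where $g>0$, $h\in[1/(2t),2t]$, and $u,u'$ are within axial distance $r$. Each map has the form $z=g\,z_0(h,u,u')$, with $z_0\ne0$ almost everywhere. Integrating over $g$ gives the radial measure $d|z|/|z|$, and rotation invariance makes the direction uniform. The remaining variables have total mass $\lessapprox r^{d-1}$, which proves the claim.

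\emph{Three cases.} Consider a set that is admissible in the definition of $\Lambda(\Pi_t\cup\{x,y\},\delta)$. Let $A_0$ be its part in $\Pi_t$, and let $z\in\{0,x,y,x+y\}$ be the sum of its other members. Let $b$ be the least of $\delta,2\delta,4\delta,\dots$ that bounds $|z|$ and all norms in $A_0$. Then $b\le4$, and by \eqref{eq:D} the sum of $D$ over the set has norm at most $CMb$. The points of $A_0$ with norm at most $\delta$ contribute at most $M\delta$ to its sum. By minimality of $b$, one of the following holds:
\begin{enumerate}
\item $b=\delta$;
\item some $\xi\in\Pi\cap O_b$ satisfies $-\xi-z\in\Sigma_b(\Pi\setminus\{\xi\})$;
\item $z\in O_b$ and $-z\in\Sigma_b(\Pi)$.
\end{enumerate}
For fixed $b$ and a fixed choice among the four forms of $z$, each case has $(\Pr\otimes\pi)$-measure $\lessapprox r^{d-1}(\delta/b)^\gamma$. The first case needs only the mass of $\pi$. For the second, fix $(x,y)$ and apply the Mecke formula and \eqref{eq:cover}. For the third, use the bound on the image of $\pi$, and then \eqref{eq:cover} with zero shift.

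Multiplying by $(CMb)^\gamma$ and summing over the $O(\ln t)$ values of $b$ shows that \eqref{eq:mecke} is $\lessapprox r^{d-1}\delta^\gamma$. For $r=1$, apply the same case analysis to $\Pi_t$ alone, with $z=0$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:goal}]
The pair $(\theta,\theta')$ is exchangeable, so at the cost of a factor of two we may restrict to $r(\theta)\le r(\theta')$. On the event of Lemma~\ref{le:predict}, Lemma~\ref{le:stable} bounds $\bl{\theta'-\theta}$ by
\[
\delta(r(\theta))+\Lambda\big(\{\xi_j:j\text{ large}\},\delta(r(\theta))\big),
\]
which depends on $\theta$ alone. In the representation of Lemma~\ref{le:poisson}, the large $\xi_j$ belong to $\Pi_t/T$, where $T\in[1/2,1]$, and $r_t\le r(\theta)$. Hence
\[
\E\bl{\theta'-\theta}^\gamma\le C/t+C\,\E\min\{1,\delta(r_t)+\Lambda(\Pi_t,\delta(r_t))\}^\gamma.
\]
The event $r_t\le1/t$ contributes $\lessapprox1/t$. Cover its complement by the $O(\ln t)$ events $r/2<r_t\le r$, with $r=1,1/2,1/4,\dots$. Each contributes
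\[
\lessapprox r^{d-1}\delta(r/2)^\gamma\lessapprox t^{-\gamma/2}\,r^{d-1-3\gamma/2}.
\]
This follows from both bounds of Lemma~\ref{le:joint} if $\delta(r/2)\le1$, and from the first bound otherwise. The exponent of $r$ is nonnegative when $d\ge3$. It is also nonnegative when $d=2$ and $K\ge2$, since then $\gamma<0.18$.
\end{proof}

\section{Proof of the Error Lower Bound}

We use the representation of Lemma~\ref{le:poisson}. Revealing extra information to the estimator can only reduce its risk. Let $L=\lceil\frac12\ln t\rceil+C_0$, where $C_0$ is a large integer constant.

Two networks with the same unoriented network and with linear terms $v$ and $v'$ have logits that differ by $\sqrt{K+1}\,(v-v')^\top x/2$. The KL divergence between their laws of $H_t$ is thus at most $Ct|v-v'|^2$. By Pinsker's inequality, we can choose $C_0$ so that
\begin{equation}\label{eq:tv}
|v-v'|\le4e^{-L}\quad\Longrightarrow\quad\text{the two laws of $H_t$ are within $1/2$ in total variation.}
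\end{equation}

With probability bounded below uniformly in $L$, shell $L$ contains exactly one point and $T\in[1/2,1]$. On this event, reveal everything except the orientation of that unit. The two candidates are equally likely, satisfy \eqref{eq:tv}, and are at least $ce^{-L}$ apart by \eqref{eq:D}. Hence $\Rc_t\ge ct^{-1/2}$. The remaining bounds come from reflecting heavy units.

\begin{lemma}{\bf(reflecting three heavy units)}\label{le:three}
Let $c_0=10^{-3}$ and $\bar T=\sum_\ell n_\ell e^{-\ell}$. For all large $t$,
\[
\Rc_t\ge c\,\E\left[\frac{\1_{\bar T\le c_0}}{\sum_{\ell=0}^L2^{-N_\ell}e^{\ell d}}\right].
\]
\end{lemma}
\begin{proof}
Fix unit vectors $e_1,e_2,e_3$ that sum to zero. Consider the event on which the following hold.
\begin{itemize}
\item Exactly three points of $\Pi$ have norm above $c_0$. They have $\omega_\xi=1$ and equal $Sx_1,Sx_2,Sx_3$, where $S\in\{-1,1\}$ and $|x_i-e_i/4|\le1/100$.
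\item The set $\Pi^\circ$ of the other points has total length at most $c_0$.
\end{itemize}
This event has positive probability and implies $T\in[1/2,1]$. Given the event, $S$, $x_1$, $x_2$, $x_3$ and $\Pi^\circ$ are independent, $S$ is a fair sign, and $\Pi^\circ$ has the law of $\Pi$ given $T\le c_0$. The vector $z=x_1+x_2+x_3$ has a density that is bounded below on the ball of radius $2c_0$.

For $\phi(w)=(1/2-|w-e_1|)^+$, we have $\int\phi\,d\theta\ge0.1$ if $S=1$ and $\int\phi\,d\theta\le0.001$ if $S=-1$. An estimate with error below $0.04$ therefore identifies $S$, and it suffices to bound the error probability of a test for $S$.

Reveal the $x_i$, and reveal the units of $\Pi^\circ$ up to orientation. This determines $T$. The law of the data then depends on the unknowns only through $Tv=Sz+V$, where $V$ is the randomly signed sum of $\Pi^\circ$.

Tile $\R^d$ with cubes of diameter $e^{-L}$. By \eqref{eq:tv} and convexity, given that $Sz+V$ lies in a cube $Q$, the laws of the data under $S=1$ and $S=-1$ are within $1/2$ in total variation. Every test thus errs with conditional probability at least
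\[
\frac14\sum_Q\min\{\Pr(V+z\in Q),\Pr(V-z\in Q)\},
\]
where the probabilities are over the signs. Averaging over translations of the tiling gives the lower bound $\frac14\int\min\{q_L(y-z),q_L(y+z)\}\,dy$, with $q_L$ built from $\Pi^\circ$. For large $t$, this vanishes unless $|z|\le2c_0$. Its average over $z$ is therefore at least a constant times
\[
\iint\min\{q_L(y),q_L(y')\}\,dy\,dy'
\ \ge\ \iint\frac{q_L(y)q_L(y')}{q_L(y)+q_L(y')}\,dy\,dy'
\ \overset{(a)}\ge\ \frac1{2\|q_L\|_2^2},
\]
where $(a)$ is Jensen's inequality under $q_L\otimes q_L$. In terms of the unconditioned process, we have shown that $\Rc_t\ge c\,\E[\1_{T\le c_0}\|q_L\|_2^{-2}]$. Since $T\le\bar T$, the result follows from Jensen's inequality given $\mathbf n$ and Lemma~\ref{le:collision}.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{th:rate}]
If $K>K_c$, then $\sum_{\ell\ge0}2^{-N_\ell}e^{\ell d}$ is almost surely finite, and $\Pr(\bar T\le c_0)>0$. Lemma~\ref{le:three} bounds the nonincreasing sequence $\Rc_t$ away from zero.

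Suppose that $K\le K_c$. Let $\rho$ attain the maximum that defines $\beta$, and put $K'=K2^\rho=\min\{2K,K_c\}$. Let $\ell_0=\lceil2\ln L\rceil$, $L'=L-\ell_0$ and $m=\lceil K'L'\rceil$. Consider the event
\[
N_{\ell_0}=0,\qquad N_L=m,\qquad N_{\ell_0+i}\ge mi/L'\ \ (0\le i\le L'),\qquad\sum_{\ell\ge L}n_\ell e^{-\ell}\le c_0/2.
\]
Given the first two conditions, the counts $n_{\ell_0},\dots,n_{L-1}$ are exchangeable. At least one of their $L'$ cyclic shifts satisfies the third condition, namely a shift that starts at a minimum of the centered partial sums. The fourth condition is independent of the others and has probability tending to one. By Stirling's formula, the event has probability at least
\[
L^{-C}\exp\big(-L[K-K'+K'\ln(K'/K)]\big).
\]
On this event, for large $L$, we have $\bar T\le m/L^2+c_0/2\le c_0$. Since $K'\ln2\le d$, we also have $\sum_{\ell\le L}2^{-N_\ell}e^{\ell d}\le L^Ce^{L(d-K'\ln2)}$. The two exponents add up to
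\[
K-K'+\rho K'\ln2+d-K'\ln2=\beta+(1-\rho)(d-K'\ln2)=\beta,
\]
because either $\rho=1$ or $K'=K_c$. Lemma~\ref{le:three} gives $\Rc_t\ge(\ln t)^{-C}t^{-\beta/2}$. Together with $\Rc_t\ge ct^{-1/2}$, this is the stated lower bound.
\end{proof}

\section{Characterization of the High-Dimensional Limit}\label{ap:highd}

\subsection{State evolution}

Let $\mathrm{mmse}(y)=\E[(S-\E[S|yS+Z])^2]$. We use the following case of \citet[Theorem 14]{bmn20}, in the form with side information given by \citet[Theorem 2.1]{lrb20}.

\begin{lemma}{\bf(state evolution)}\label{le:se}
Let $N/d\to\alpha\in(0,\infty)$, and let $A\in\R^{d\times N}$ have iid $\mathcal N(0,1/d)$ entries. Let $x_j=g_js_j$, where the $g_j$ are iid copies of a variable $g$ with values in a compact subset of $(0,\infty)$ and the $s_j$ are fair signs. Let $y=Ax+\varsigma Z'$, where $\varsigma>0$ and $Z'\sim\mathcal N(0,I_d)$. Assume that all of these ingredients are independent. Define
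\[
\tau_0^2=\varsigma^2+\alpha\E g^2,\qquad\tau_{k+1}^2=\varsigma^2+\alpha\E[g^2\mathrm{mmse}(g/\tau_k)],\qquad\phi_k(r,g)=g\tanh(gr/\tau_k^2).
\]
Starting from $x^0=0$ and $z^0=y$, iterate
\[
r^k=x^k+A^\top z^k,\qquad x^{k+1}_j=\phi_k(r^k_j,g_j),\qquad z^{k+1}=y-Ax^{k+1}+\frac{z^k}d\sum_j\partial_r\phi_k(r^k_j,g_j).
\]
Then, for each $k$, the empirical law of $(g_j,x_j,r_j^k)$ converges weakly in probability to the law of $(g,gS,gS+\tau_kZ)$.
\end{lemma}

The conclusion persists if $y$ is perturbed by any vector of norm $o_P(\sqrt d)$. Indeed, $\|A\|_{\mathrm{op}}=O_P(1)$, and both $\phi_k$ and $\partial_r\phi_k$ are bounded and Lipschitz in $r$. By induction on $k$, each iterate has norm $O_P(\sqrt d)$ and changes by $o_P(\sqrt d)$.

\subsection{Proof of Theorem~\ref{th:highd}}

\emph{Reduction to a Gaussian design.} The decoder knows $(\Ec,v)$. It draws an independent $\Gamma\sim\mathrm{Gamma}(K)$ and forms $g_j=\Gamma p_j$, $b_j=\sign(a_j)u_j$ and
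\[
y=\Gamma v=\sum_jg_js_jb_j.
\]
The $g_j$ form a Poisson process with intensity $Ke^{-g}dg/g$. The $b_j$ are iid uniform on $\sphere$ and independent of the $g_j$ and the $s_j$.

Fix $\eta\in(0,1)$ and let $W=\{j:g_j\in[\eta,1/\eta]\}$. Given $|W|$, the weights in $W$, listed in random order, are iid with density proportional to $e^{-g}/g$ on $[\eta,1/\eta]$. Also $|W|/d\to\alpha=\kappa\int_\eta^{1/\eta}e^{-g}dg/g$ in probability.

The remainder $\zeta=\sum_{j\notin W}g_js_jb_j$ is isotropic and independent of the units in $W$. Given the weights, $|\zeta|^2$ has mean $\sum_{j\notin W}g_j^2$ and variance at most $2/d$ times the square of that mean. Hence, in probability,
\[
|\zeta|^2/d\to\varsigma^2=\kappa\int_{g\notin[\eta,1/\eta]}ge^{-g}\,dg.
\]
Giving the direction of $\zeta$ an independent chi-distributed length produces $Z'\sim\mathcal N(0,I_d)$ with $|\zeta-\varsigma Z'|=o_P(\sqrt d)$.

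The decoder also draws independent lengths $\chi_j$ so that the columns $\chi_jb_j$, for $j\in W$, form a Gaussian matrix $A$ as in Lemma~\ref{le:se}. Since $\max_{j\in W}|\chi_j-1|\to0$ in probability, $y=Ax+\varsigma Z'+o_P(\sqrt d)$. So Lemma~\ref{le:se} applies, conditionally on $|W|$.

Write $J=J_1$. It equals $j$ with probability $g_j/\Gamma$, and $\Gamma/K\to1$ in probability. For bounded continuous $\Phi$, we obtain
\begin{equation}\label{eq:limit}
\E[\Phi(g_J,s_J,r^k_J)\1_{J\in W}]\to\E[\Phi(G,S,GS+\tau_kZ)\1_{G\in[\eta,1/\eta]}].
\end{equation}

\emph{The fixed point.} Here $\tau_0^2=\kappa$. For fixed $k$, as $\eta\to0$, the number $\tau_k$ converges to the iterate $\bar\tau_k$ of
\[
\bar\tau_0^2=\kappa,\qquad\bar\tau_{k+1}^2=\Psi(\bar\tau_k),\qquad\Psi(u)=\kappa\int_0^\infty ge^{-g}\,\mathrm{mmse}(g/u)\,dg.
\]
The function $\iota(y)=\I(S;yS+Z)$ satisfies $\iota'(y)=y\,\mathrm{mmse}(y)$ \citep{gsv05}. Integrating $\mathcal I(u)=\int_0^\infty e^{-g}\iota(g/u)\,dg$ by parts gives $\Psi(u)=\kappa u^2\mathcal I(u)$. Since $\Psi$ is continuous, increasing and at most $\kappa$, the sequence $\bar\tau_k$ decreases to the largest solution of $u^2=\kappa u^2\mathcal I(u)$. That solution is $\tau$.

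Guess $\sign(r_J^k)$ if $J\in W$, and guess arbitrarily otherwise. Let $d\to\infty$, then $\eta\to0$, then $k\to\infty$. By \eqref{eq:limit}, the error probability of this guess tends to $\Pr(\tau Z>G)$. This proves the upper bound on $\mathrm{err}(d,K)$, and it proves the theorem when $\tau=0$.

\emph{Optimality.} Suppose that $\tau>0$, and let $P=\Pr(s_J\in\cdot|F,J)$. Conditioning on the decoder's independent randomness does not change $P$. If $J\in W$, let $\hat P$ be the law on $\{-1,1\}$ whose log-odds are $2g_Jr^k_J/\tau_k^2$, clipped to $[-b,b]$. Otherwise let $\hat P$ be uniform. Take the three limits above, followed by $b\to\infty$. Then
\begin{align*}
\E[\KL(P\|\hat P)]
&=\E[-\ln\hat P(s_J)]-\Ent(s_J|F,J)\\
&\overset{(a)}=\E[-\ln\hat P(s_J)]-(\ln2-d/K)^+\\
&\overset{(b)}\longrightarrow\big(\ln2-\mathcal I(\tau)\big)-\big(\ln2-1/\kappa\big)\\
&\overset{(c)}=0,
\end{align*}
where $(a)$ is Theorem~\ref{th:info} with $n=1$, $(b)$ follows from \eqref{eq:limit} and dominated convergence, and $(c)$ is the definition of $\tau$.

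Our guess is a mode of $\hat P$. Its error probability therefore exceeds $\mathrm{err}(d,K)$ by at most $2\E|P(1)-\hat P(1)|$, which tends to zero by Pinsker's inequality. We conclude that
\[
\mathrm{err}(d,K)\to\Pr(\tau Z>G)=\E\big[(1-e^{-\tau Z})\1_{Z>0}\big]=\frac12-e^{\tau^2/2}\,\Pr(Z>\tau).\tag*{$\square$}
\]

\end{document}
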